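# A Counterexample to the Smoothed Pareto Bound for Timing-Driven Routing Trees

Claude

*Autonomous unpublished manuscript*

***Abstract*—Chen, Yao and Yin state that a κ-smoothed net with $n$ pins has $O(n^3\kappa)$ Pareto-optimal routing trees in expectation, the objectives being wirelength and maximum source–sink path length. We show that this statement is false, so it has no proof, simple or otherwise. For $n=3m+2$ we give a $9n$-smoothed net that almost surely has at least $2^m$ Pareto-optimal objective pairs on the Hanan grid, and infinitely many if Steiner points are unrestricted. On the Hanan grid the bound also fails at constant density: for each fixed $k$, density $54k+15$ allows $\Omega(n^k)$ pairs. The same construction gives a short proof of the worst-case exponential bound of Chen, Yao and Yin. Finally, we prove an $O(n^3\kappa)$ bound in a different model, where the grid and the delays are fixed and only the wire costs, of bounded total, are random. Uniformly random pins on the Hanan grid remain an open case.**

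## I. Introduction

A routing tree should use little wire and should reach every sink by a short path. These goals conflict, and the PatLabor method of Chen, Yao and Yin [1] computes or approximates the whole Pareto frontier between them. Its running time depends on the size of that frontier. The main theorem of [1] asserts that noise in the pin positions keeps the frontier small.

**Smoothed bound** ([1, Theorem 2]). *If the $2n$ pin coordinates are independent and have densities at most $\kappa$ on $[0,1]$, then the expected size of the Pareto frontier is $O(n^3\kappa)$.*

Only a proof sketch is given in [1]. We set out to find a simple complete proof, and found that the statement is false.

**Why does noise not help?** In a suitable tree, sliding one vertical segment by $u$ saves $u$ in wirelength and adds $2u$ to the delay. Noise changes how far the segment can slide, but it does not change the rate $1:2$. With $m$ such segments, all combinations of slides lie on one line of negative slope, so none dominates another. It remains to show that no other tree lies below that line. This is Lemma 1.

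### A. Our Contributions

- We give a short proof of the worst-case exponential lower bound [1, Theorem 1], with three pins per gadget in place of eleven. (Theorem 1, Section III)
- We disprove the smoothed bound, both on the Hanan grid (with $\kappa=9n$) and for unrestricted trees (already with $\kappa=1$). (Theorem 2, Section III)
- We show that treating $\kappa$ as a constant does not rescue the bound on the Hanan grid. For $\kappa=231$ the frontier can have $\Omega(n^4)$ points. (Theorem 3, Section IV)
- We prove an $O(n^3\kappa)$ bound on a fixed Hanan grid when the noise affects only the wire costs and these have bounded total. This is not the model of [1]. (Theorem 4, Section V)

All proofs are self-contained.

### B. Comparisons with Related Work

**Smoothed Pareto frontiers.** Polynomial bounds go back to Beier and Vöcking [2]. Beier, Röglin, Rösner and Vöcking [3] treat integer variables, and Röglin [4] surveys the area. In these bounds, one objective is fixed while the coefficients of the other are perturbed. Moving a pin changes both objectives together. Our counterexample is a geometric form of the standard knapsack instance in which profits equal weights and every subset is Pareto-optimal [4]. Theorem 4 adapts the argument of [2], [3], and we claim no new technique for it.

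**Steiner points off the Hanan grid.** Hou, Hu and Sapatnekar [5] observed that delay constraints can call for such points. Maßberg [6] studies path-length constraints for a fixed topology, and computes how sliding a segment changes the wirelength and the path lengths. We use this sliding move. In addition, we prove that the resulting trees are optimal among all topologies.

**Cost–radius gadgets.** The closest construction we know is Zhu's reduction from Partition [7], for Manhattan spanning trees without Steiner points. It also chains gadgets with a linear tradeoff, and it bounds wirelength plus one path length by counting crossings of cuts. It uses exactly placed terminals and concerns NP-hardness. Our gadgets need only inequalities between coordinates, so they survive perturbation.

## II. Preliminaries

**Problem formulation.** A net consists of pins $p_i=(x_i,y_i)$, of which $p_0$ is the source. A *routing tree* $T$ is a tree that contains all pins and is made of finitely many horizontal and vertical segments. Its wirelength $w(T)$ is its total length. Its delay is $d(T)=\max_i \mathsf{dist}_T(p_0,p_i)$.

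The *Hanan grid* is the graph formed by the horizontal and vertical lines through the pins, within their bounding box. A *Hanan tree* is a routing tree that is a subgraph of this grid.

**Notations.** A pair $(w,d)$ dominates a different pair if it is no larger in either entry. Let $\mathcal F$ be the set of undominated pairs among all routing trees, and $\mathcal F_H$ the corresponding set among Hanan trees. The two frontiers are identified in [1], but they can differ, so we treat both. We count objective pairs, so our lower bounds also hold for the number of trees. A random net is *$\kappa$-smoothed* if its coordinates are independent with densities at most $\kappa$ on $[0,1]$.

We use three elementary facts.

- **Pruning.** A connected union of segments that contains the pins contains a routing tree with the same distances from the source, namely a shortest-path tree. In particular, allowing wires to overlap gains nothing.
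- **Clamping.** Replacing every $x$-coordinate by $\min(x,c)$, or by $\max(x,c)$, preserves connectivity and increases no length.
- **Optimality.** A tree that minimizes $2w+d$ in a class of trees is Pareto-optimal in that class.

## III. Analysis of Pareto Frontiers

### A. Ladders

*Definition 1 (Ladder):* Let $m\ge1$ and $N=3m+1$. Pins $p_0,\dots,p_N$ form a *ladder* if they lie in a vertical strip of width $\Delta>0$ and

$$y_i-y_{i-1}\ge 2\Delta,\qquad (-1)^{\lceil i/3\rceil}(x_i-x_0)\ge 0\qquad(1\le i\le N).$$

Thus the sinks climb in groups of three, alternately left and right of the source. Put $\xi_i=|x_i-x_0|$ and

$$H=y_N-y_0,\qquad W=H+\sum_{i=1}^N \xi_i,\qquad D=H+\xi_N .$$

Here $(W,D)$ is the objective pair of the tree with one vertical trunk through the source.

**Lemma 1:** *Every routing tree $T$ of a ladder satisfies*

$$2w(T)+\mathsf{dist}_T(p_0,p_N)\ \ge\ 2W+D .$$

*Proof:* By clamping and pruning, we may assume that $T$ lies in the strip.

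For each $j=1,\dots,m$, consider the two bands $y_{3j-2}<y<y_{3j-1}$ and $y_{3j-1}<y<y_{3j}$. In each band, among the horizontal lines through no endpoint of a segment of $T$, choose one that meets $T$ in the fewest points. Call a chosen line *bad* if it meets $T$ at least twice, and let $\beta$ be the number of bad lines.

The tree crosses every height between $y_0$ and $y_N$. In the band of a bad line, it crosses all but finitely many heights at least twice. Hence

$$\text{vertical length of }T\ \ge\ H+2\Delta\beta. \tag{1}$$

Let $s_j$ be the $x$-coordinate at which the path from $p_0$ to $p_N$ first reaches the chosen line just below $p_{3j-1}$. Put $u_j=(-1)^j(s_j-x_0)$, which may be negative, and $U=\sum_j u_j$.

The $2m$ chosen lines cut the plane into closed slabs, whose pins are

$$\{p_0,p_1\},\ \{p_2\},\ \{p_3,p_4\},\ \{p_5\},\ \dots,\ \{p_{3m},p_{3m+1}\}.$$

Suppose a slab has no bad boundary line. Then the part of $T$ in it is connected, because a simple path that leaves the slab cannot return. So the horizontal length of $T$ in the slab is at least

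- $|x_{3j}-x_{3j+1}|=\xi_{3j}+\xi_{3j+1}$, for the slab of $\{p_{3j},p_{3j+1}\}$;
- $|x_{3j-1}-s_j|\ge\xi_{3j-1}-u_j$, for the slab of $\{p_{3j-1}\}$.

Each of these amounts is at most $\Delta$, and at most $2\beta$ slabs have a bad boundary line. The horizontal length of $T$ is therefore at least $\sum_i\xi_i-U-2\Delta\beta$. Together with (1), this gives

$$w(T)\ge W-U. \tag{2}$$

The path from $p_0$ to $p_N$ visits the $x$-coordinates $x_0,s_1,\dots,s_m,x_N$ in this order. Its horizontal length is at least

$$u_1+(u_1+u_2)+\dots+(u_{m-1}+u_m)+(u_m+\xi_N)=2U+\xi_N .$$

Its vertical length is at least $H$, so

$$\mathsf{dist}_T(p_0,p_N)\ge D+2U. \tag{3}$$

Add twice (2) to (3). $\square$

Many trees attain this bound. For $1\le j\le m$, let $\delta_j=\min\{\xi_{3j-2},\xi_{3j-1},\xi_{3j}\}$.

**Lemma 2:** *For every $u\in\prod_{j=1}^m[0,\delta_j]$ there is a routing tree $T(u)$ of the ladder with*

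$$w(T(u))=W-\sum_j u_j,\qquad d(T(u))=D+2\sum_j u_j .$$

*Its horizontal segments lie at the heights of pins. Its vertical segments lie at $x_0$ and at $s_j=x_0+(-1)^ju_j$.*

```
p7 o---------------+
                   |
                   +----o p6
                   |
                   +----o p5
                   |
        +----------+----o p4
        |
p3 o----+
        |
p2 o----+
        |
p1 o----+----+
             |
             o p0
```
Fig. 1. The tree $T(u)$ for $m=2$, not to scale. Moving either long post outward shortens two legs and lengthens one.

*Proof:* Post $0$ is the vertical segment from $p_0$ to height $y_1$, and we join $p_1$ to it by a horizontal leg. For $j\ge1$, post $j$ is $\{s_j\}\times[y_{3j-2},y_{3j+1}]$, and we join $p_{3j-1},p_{3j},p_{3j+1}$ to it by horizontal legs (Figure 1).

The leg of $p_{3j-2}$ covers all $x$-coordinates between $x_0$ and $x_{3j-2}$, so it contains the foot of post $j$. The result is therefore a tree.

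The posts have total length $H$, and the leg of $p_1$ has length $\xi_1$. The legs of post $j\ge1$ have lengths $\xi_{3j-1}-u_j$, $\xi_{3j}-u_j$ and $\xi_{3j+1}+u_j$. This gives the wirelength.

The path to $p_N$ rises by $H$ and moves horizontally through $x_0,s_1,\dots,s_m,x_N$. Its length is $D+2\sum_j u_j$. The path to any other sink $p_i$ follows it up to height $y_i$ and then runs at most $\Delta$ further, whereas the path to $p_N$ must still rise at least $2\Delta$. So $p_N$ determines the delay. $\square$

Since $d(T)\ge\mathsf{dist}_T(p_0,p_N)$, the two lemmas show that **every $T(u)$ minimizes $2w+d$ among all routing trees**. If each $u_j$ is $0$ or $\delta_j$, then $T(u)$ is a Hanan tree. So for every ladder,

$$|\mathcal F|,\ |\mathcal F_H|\ \ge\ \text{the number of distinct subset sums of }\delta_1,\dots,\delta_m. \tag{4}$$

Moreover, $\mathcal F$ contains a line segment as soon as some $\delta_j$ is positive.

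For example, take the source $(0,0)$ and the sinks $(-1,4)$, $(-1,8)$, $(-1,12)$, $(1,16)$. The pair $(20-u,\,17+2u)$ is Pareto-optimal for every $u\in[0,1]$. Hanan trees of this net have integer length, so $(19.5,18)$ lies in $\mathcal F$ but not in $\mathcal F_H$.

### B. Exponential frontiers, with and without noise

We first recover the worst-case bound of [1].

**Theorem 1:** *For every $m\ge1$ there is a net with $n=3m+2$ pins for which $|\mathcal F|$ and $|\mathcal F_H|$ are at least $2^m$.*

*Proof:* Take $p_0=(0,0)$ and $p_i=((-1/2)^{\lceil i/3\rceil},\,2i)$ for $1\le i\le 3m+1$. This is a ladder with $\Delta=1$ and $\delta_j=2^{-j}$. Apply (4). $\square$

The powers of two serve only to make the subset sums distinct. Random numbers do this equally well.

**Theorem 2:** *Let $m\ge1$ and $n=3m+2$.*

*(a) There is a $9n$-smoothed net for which, almost surely, $|\mathcal F_H|\ge2^m$ and $\mathcal F$ is infinite.*

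*(b) For $n$ independent uniform pins in $[0,1]^2$, the frontier $\mathcal F$ is infinite with positive probability.*

*Proof:* Draw the coordinates independently and uniformly from the following unit intervals:

$$y_i\in[9i,9i+1],\qquad
x_i\in\begin{cases}[2,3]& i=0,\\ [0,1]& \lceil i/3\rceil\text{ odd},\\ [3,4]& i>0,\ \lceil i/3\rceil\text{ even}.\end{cases} \tag{5}$$

Every outcome is a ladder with $\Delta=4$. Given $x_0$, the numbers $\delta_1,\dots,\delta_m$ are independent and have continuous distributions. So almost surely they are positive and their $2^m$ subset sums are distinct. By (4), $|\mathcal F_H|\ge 2^m$, and $\mathcal F$ contains a segment.

Dividing all coordinates by $9n$ puts the net in $[0,1]^2$ with densities $9n$, and does not change the size of either frontier. This proves (a). Uniform pins fall in the scaled boxes (5) with positive probability, which proves (b). $\square$

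For the nets in (a), the smoothed bound predicts $O(n^4)$ points, while there are at least $2^{(n-2)/3}$. Thus no bound polynomial in $n$ and $\kappa$ holds, under either definition of the frontier.

The sketch in [1] bounds the probability that a Pareto-optimal value falls in a short interval by using the density bound. Such an estimate applies to one tree chosen in advance. It does not apply to the Pareto-optimal trees, which are selected from exponentially many by the same random coordinates.

## IV. Counterexamples with Constant Density

In [1], $\kappa$ is regarded as a constant in practice. For unrestricted trees, Theorem 2(b) already covers this regime. For Hanan trees we keep the ladder short and use the remaining pins to supply many grid lines for its posts.

**Theorem 3:** *For all $k\ge1$ and $n\ge 6k+2$, there is a $(54k+15)$-smoothed net with $n$ pins for which, almost surely,*

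$$|\mathcal F_H|\ \ge\ \binom{n-5k-2}{k}.$$

*For fixed $k$ this is $\Omega(n^k)$.*

*Proof:* Let $m=2k$ and $\Delta=4$. Draw $p_0,\dots,p_{3m}$ as in (5). Draw a set $Q$ of $q=n-6k-1$ further pins independently and uniformly from $[1,2]\times[54k+14,54k+15]$. After division by $54k+15$, the net has the required densities. We work before scaling.

Let $h$ be the lowest height in $Q$. The band $y_{3m}\le y\le h$ has height $g\ge13>3\Delta$, and no horizontal grid line passes through its interior. Let $T$ be a Hanan tree that minimizes $2w+d$, and let $\mu$ be the minimum.

*Step 1: Exactly one edge of $T$ crosses the band.* Suppose several do. Delete all but one, and add the two horizontal grid lines that bound the band. The graph stays connected, and its length drops by at least $g-2\Delta$.

Consider a source–sink path of $T$ that meets the band. Reroute it between its first and last points in the band, using the added lines and the remaining edge. If both points are on the lower line, the path gets no longer. Otherwise a piece of length at least $g$ is replaced by one of length at most $g+2\Delta$.

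After pruning, $2w+d$ has dropped by at least $2(g-2\Delta)-2\Delta>0$, a contradiction.

*Step 2: Split the tree.* Let $z=(\zeta,h)$ be the upper end of the crossing edge. It splits $T$ into a lower tree $T^-$, which contains $p_0,\dots,p_{3m}$ and $z$, and an upper tree $T^+$, which contains $z$ and $Q$. Let $e$ be the largest distance in $T^+$ from $z$ to a pin of $Q$. Then

$$w(T)\ge w(T^-)+w(T^+),\qquad d(T)\ge \mathsf{dist}_{T^-}(p_0,z)+e. \tag{6}$$

We can arrange that $\zeta\le x_0$. If $\zeta>x_0$, extend $T^-$ horizontally to $(x_0,h)$ and take this point as the new $z$. Then clamp $T^+$ to $x\le x_0$, which fixes $Q$ and keeps $T^+$ on the grid, and prune it.

The extension adds $\zeta-x_0$ to both $w(T^-)$ and $\mathsf{dist}_{T^-}(p_0,z)$. Every path from the old $z$ to $Q$ had horizontal length at least $\zeta-x_0$ to the right of $x_0$, so $w(T^+)$ and $e$ each drop by at least that much. Hence (6) still holds.

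Since $m$ is even and $z$ is not to the right of $x_0$, the points $p_0,\dots,p_{3m},z$ form a ladder. Let $W$ and $D$ refer to this ladder. Lemma 1 and (6) give

$$\mu\ \ge\ 2W+D+2w(T^+)+e. \tag{7}$$

*Step 3: Replace the lower tree.* For even $j$, set $u_j=0$. For each of the $k$ odd values of $j$, choose any pin of $Q$ and set $u_j=x_0-x$, where $x$ is its $x$-coordinate. Then $0\le u_j\le\delta_j$, and $T(u)$ lies on the Hanan grid of the full net. Pruning $T(u)\cup T^+$ gives a Hanan tree $T'$ with

$$w(T')\le W-\sum_j u_j+w(T^+),\qquad d(T')\le D+2\sum_j u_j+e .$$

By (7), $2w(T')+d(T')\le\mu$. Since $\mu$ is the minimum, both inequalities are equalities and $T'$ is Pareto-optimal among Hanan trees.

Almost surely, different multisets of $k$ pins of $Q$ have different sums of $x$-coordinates, and hence give different wirelengths. There are $\binom{q+k-1}{k}=\binom{n-5k-2}{k}$ such multisets. $\square$

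## V. A Bound for Independent Wire Costs

The counterexamples work because the same noise enters both objectives. If it enters only one, the approach of [2], [3] applies.

Fix $n\ge2$ pins with distinct $x$-coordinates and distinct $y$-coordinates. There are $2n-2$ gaps between consecutive parallel lines of their Hanan grid. Let $l_i$ be the width of gap $i$, and let $a_i(T)\le n$ be the number of edges of a Hanan tree $T$ that cross it. Then $w(T)=\sum_i a_i(T)l_i$, and $\sum_i l_i\le2$ for pins in the unit square. We replace the widths by random costs in the wirelength, and leave the delay unchanged.

**Theorem 4:** *Let $c_1,\dots,c_{2n-2}\ge0$ be independent, with densities at most $\kappa$ and with $\sum_i c_i\le2$ almost surely. Put $c(T)=\sum_i a_i(T)c_i$. The expected number of Pareto-optimal pairs $(c(T),d(T))$ among Hanan trees is at most*

$$1+2n^2(1+2n\kappa)=O(n^3\kappa).$$

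*Proof:* List the Hanan trees by nondecreasing delay, with ties broken in a fixed way. This order does not depend on the costs. Call a tree a *record* if it is strictly cheaper than all earlier trees. The first tree attaining a Pareto-optimal pair is a record, so it suffices to count records.

Let $T$ be a record other than the first tree, and let $S$ be a cheapest earlier tree. Since $c(S)>c(T)$ and the costs are nonnegative, some $i$ has $a_i(S)>a_i(T)$. Charge $T$ to the pair $(i,b)$, where $b=a_i(T)$. There are fewer than $2n^2$ such pairs.

Fix $(i,b)$, condition on all costs except $c_i$, and put $f(T)=c(T)-bc_i$. On trees with $a_i=b$, the value of $f$ lies in $[0,2n]$ and does not depend on $c_i$. Let $T_1,\dots,T_r$ be the records of the sublist of these trees, with $f$-values $v_1>\dots>v_r$. Only these trees can be charged to $(i,b)$.

For $t\ge2$, let $g_t(c_i)$ be the minimum of $f$ over the trees that precede $T_t$ and have $a_i>b$. If there are none, $T_t$ is never charged to $(i,b)$. If $T_t$ is charged to $(i,b)$, then a cheapest earlier tree attains this minimum, so

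$$v_t<g_t(c_i)\le v_{t-1}.$$

The function $g_t$ is a minimum of affine functions of slope at least $1$. This event therefore confines $c_i$ to an interval of length at most $v_{t-1}-v_t$, and has probability at most $\kappa(v_{t-1}-v_t)$.

The sum over $t$ telescopes. Counting $T_1$ as well, the expected charge to $(i,b)$ is at most $1+2n\kappa$. Summing over the pairs and adding the first tree gives the bound. $\square$

## VI. Conclusion

The smoothed bound of [1] is false. Perturbing the pins can leave the frontier exponential on the Hanan grid and infinite off it, and on the grid no single polynomial degree works for all constant densities. Running-time bounds expressed in the size of the frontier therefore cannot be made polynomial by appeal to that bound. Our results do not bear on the frontier sizes measured on benchmarks in [1].

An $O(n^3\kappa)$ bound does hold when the noise is confined to wire costs, as in Theorem 4. We do not know whether $\mathbb E|\mathcal F_H|$ is polynomial for uniformly random pins, or whether for each fixed $\kappa$ it is bounded by a polynomial whose degree depends on $\kappa$.
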